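\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithmic}

\begin{document}
\title{Performance Limits of Multi-user Online Learning in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider $M$ users who must learn, without a coordinator, how to share $N$ channels. Their rates are private and unknown, and each channel degrades with its load according to an arbitrary unknown nonincreasing function. We ask how much of the optimal social welfare can be reached in a time that does not grow with $M$. If users observe the load of their channel, or if rates are constant and interference is strictly monotone, then $\mathrm{poly}(N/\epsilon)$ slots suffice to come within $\epsilon$ per user of the optimum. If rates are random and users see only their own rewards, no algorithm can do this, whatever its computing power: the time must be superpolynomial in $N/\epsilon$ or nearly linear in $M$. Even in this last setting, anonymous users who do not know $M$ can obtain a fraction $1-1/e$ of the optimum, up to $\epsilon$ per user, in $\mathrm{poly}(N/\epsilon)$ slots.
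\end{abstract}

\section{Introduction}

This paper concerns decentralized spectrum sharing in a network whose users far outnumber the time slots available for learning. There are $M$ users and $N$ channels. A user's reward is its own rate on the chosen channel, reduced by a factor that depends on how many users chose that channel. Rates differ between users and may fluctuate. Neither their means nor the interference functions are known. The users are cooperative and wish to maximize the sum of their rewards.

Tekin and Liu \cite{tekin} asked how the outcome of learning in such a system compares with the allocation of a planner who knows the channel statistics and all private information. For user-independent rates they examined three cases. They obtained the social optimum in two of them, and only Nash equilibria in the case with the least information. From this they concluded that less cooperation and more uncertainty make the optimum harder to attain, and they left open what is achievable in each case. That conclusion rests on three particular algorithms, and later algorithms reach the optimum from noisy rewards alone when the population is fixed and time tends to infinity. We therefore ask: (1) what fraction of the optimal welfare can be learned in a time independent of the population, and (2) does the answer depend on what the users observe? We keep the three cases of \cite{tekin} and allow private rates.

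In the first case (C1), rates are random and a user sees nothing but its own reward. We prove that the social optimum cannot be approached to within $\epsilon$ per user in $\mathrm{poly}(N/\epsilon)$ slots, or even in $M^{0.99}\mathrm{poly}(N/\epsilon)$ slots. For large $M$, it takes $N^{\Omega(\log(1/\epsilon))}$ slots. This holds without any computational assumption, and even if the users have identities and shared randomness and know $M$, the interference functions and their own rate distributions. We then give an algorithm that obtains a fraction $1-1/e$ of the optimum in $\mathrm{poly}(N/\epsilon)$ slots and needs none of these resources.

In the second case (C2), rates are again random, but the users know $M$ and see the number of users on the channel they select. Here the social optimum can be approached in $\mathrm{poly}(N/\epsilon)$ slots. The regret per user after $T$ slots is $O(NT^{1-b})$ for an absolute constant $b>0$. The corresponding exponent in \cite{tekin} is about $1-1/(2M)$.

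In the third case (C3), the users know $M$ and see only their rewards, but rates are constant and the interference functions are strictly decreasing. The guarantee of (C2) holds here too. Thus either observing the load or removing the randomness turns a superpolynomial learning time into a polynomial one. In this sense the conclusion of \cite{tekin} is true of all algorithms.

The closest earlier work treats private rates with nonzero rewards under sharing. Building on \cite{marden,bistritz}, Magesh and Veeravalli \cite{magesh} and Boyarski et al.\ \cite{boyarski} obtain regret polylogarithmic in $T$. The former assume that a channel supports a bounded number of users, and the latter assume equal time sharing. Their constants depend on $M$, on optimality gaps and on the mixing time of a Markov chain over joint actions. Fast convergence of log-linear learning with a bounded number of user classes is studied in \cite{borowski}. In the collision model users can signal through collisions \cite{boursier}, and collision feedback has turned out to be dispensable for both stochastic \cite{huang} and adversarial \cite{gan} rewards. We know of no earlier guarantee for private rates and general interference whose learning time is independent of $M$, and of no superpolynomial separation between these feedback models.

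Several ingredients come from other areas. Noise is known to hide an individual in a large population \cite{fudenberg}. Our lower bound uses this effect to confine the network to statistical queries \cite{kearns}, much as local privacy does \cite{kasi}, and then plants a parity as in \cite{feldman}. Computing sums through interference is the idea of over-the-air computation \cite{nazer}; here it must be done through an unknown and possibly discontinuous response. Blumrosen and Dobzinski \cite{blumrosen} obtained centralized approximations by treating channels as bidders and users as items, and the rounding that gives $1-1/e$ is standard in such auctions \cite{dobzinski,feige}. Learning prices from a sample follows \cite{devanur}.

Section \ref{sec:prelim} gives the model. Sections \ref{sec:lower} and \ref{sec:upper} contain the lower bound and the algorithm for (C1). Section \ref{sec:exact} treats (C2) and (C3), and Sect.~\ref{sec:conc} states what remains open.

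\section{Preliminaries}\label{sec:prelim}

The users are $1,\dots,M$ and the channels are $\mathcal N=\{1,\dots,N\}$. In slot $t$ user $i$ selects $\sigma_i(t)\in\mathcal N\cup\{0\}$, where $0$ means silence and earns nothing. The \emph{load} $K_j(\sigma)$ is the number of users on channel $j$ under the profile $\sigma$. User $i$ on channel $j$ receives $r_{ij}(t)g_j(K_j(\sigma(t)))$. The interference function $g_j:\mathbb N\to[0,1]$ is nonincreasing. The matrices $(r_{ij}(t))$ are iid over time, with entries in $[0,1]$ and means $\mu_{ij}$. Entries within a slot may be correlated. Compared with \cite{tekin}, we allow rates to depend on $i$, allow silence, and assume monotonicity in all three cases. Put
\[
W(\sigma)=\sum_{i:\sigma_i\ne0}\mu_{i\sigma_i}g_{\sigma_i}(K_{\sigma_i}(\sigma)),\qquad v^*=W(\sigma^*)=\max_\sigma W(\sigma).
\]

Every user knows $N$ and the slot index, and observes its own rewards. In (C1) this is all it has. In (C2) it also knows $M$ and observes the load of the channel on which it transmits. In (C3) it knows $M$, the rates are constant, and each $g_j$ is strictly decreasing. In our algorithms all users run the same program with independent private coins.

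For $0<\alpha\le1$, the $\alpha$-regret of a policy is
\[
R_\alpha(T)=\alpha Tv^*-E\sum_{t=1}^TW(\sigma(t)).
\]
We call $\alpha$ \emph{achievable at scale} if there are a policy and constants $C,A,b>0$ such that $R_\alpha(T)\le CMN^AT^{1-b}$ for all instances and all $T$. The average shortfall per user and slot is then at most $\epsilon$ after $\mathrm{poly}(N/\epsilon)$ slots, for every $M$. The error is additive. A multiplicative guarantee follows by scaling $\epsilon$ by $v^*/M$.

Throughout, $\delta\le1/10$ is the reciprocal of an integer. In the analysis of our algorithms, \emph{polynomial} means bounded by a fixed power of $N/\delta$, and $O(\cdot)$ hides only absolute constants. Define
\[
G_j(q)=E\,g_j(1+\mathrm{Bin}(M-1,q)),\qquad u_{ij}(q)=\mu_{ij}G_j(q).
\]
Thus $u_{ij}(q)$ is the mean reward of $i$ on $j$ when each other user transmits on $j$ independently with probability $q$. It is nonincreasing in $q$.

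Suppose that the users transmit independently with fixed probabilities, and that of user $i$ is $p>0$. Its rewards divided by $p$ are iid in $[0,1/p]$, and their mean is its expected reward given that it transmits. By Hoeffding's inequality it can estimate this mean to accuracy $\tau$, with failure probability $\rho$, in $O(p^{-2}\tau^{-2}\ln(2/\rho))$ slots. All reward estimates below are obtained this way and are clipped to $[0,1]$.

\begin{lemma}\label{lem:double}
Suppose there is a constant $d$ such that, for each $\delta$, some policy has $R_\alpha(T)\le O(\delta MT)+M(N/\delta)^d$ for all $T$. Then some policy has $R_\alpha(T)=O(MNT^{d/(d+1)})$.
\end{lemma}
\begin{proof}
Restart in epochs of length $L=1,2,4,\dots$, with $1/\delta=\lceil L^{1/(d+1)}/N\rceil$. If this number is below $10$, act arbitrarily and use the trivial bound $ML$. In either case any initial part of the epoch contributes $O(MNL^{d/(d+1)})$. Sum over the epochs. \qed
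\end{proof}

\section{A Lower Bound on the Regret (Case 1)}\label{sec:lower}

In the instances below, each channel can serve either a few users with high rates or many users with low rates. The best division of the channels between these uses is encoded in the private rates, in a way that population averages almost never reveal.

Fix an odd $k\ge3$, an even $N$ and an integer $m\ge1$. Let
\[
D=200k2^k,\quad M=(D+1)Nm,\quad \nu=\frac1{20k},\quad \epsilon_k=\frac1{16k(D+1)}.
\]
Each channel has $m$ \emph{residents}. The other $M'=DNm$ users are \emph{roamers}, and roamer $i$ has a list $A_i\in\mathcal N^k$. Let $c_{ij}=1$ if $i$ is a resident of $j$, let $c_{ij}=\nu$ if $i$ is a roamer whose list contains $j$, and let $c_{ij}=0$ otherwise.

The rates are $r_{ij}(t)=c_{ij}r_j(t)$, so fading is common to the users of a channel, as in \cite{tekin}. The variables $-\ln r_j(t)$ are independent, with density $2\sin^2(\pi z)$ on $[0,1]$. By Jensen's inequality, $\bar r=E\,r_j(t)>1/2$. All channels have the interference function $g$ that equals $1$ on $[0,m]$, equals $\nu$ on $[2m,\infty)$, and is linear in between.

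Put $\theta=k2^{1-k}$, so that $Nm=\theta\nu^2M'$. Let $v_0=\bar r\nu^2M'(1+\theta/2)$, and for $J\subseteq\mathcal N$ let
\[
U(J)=\bar r\left(m(N-|J|)+5\nu mN+\nu^2\,\#\{i:A_i\text{ meets }J\}\right).
\]

\begin{lemma}\label{lem:gap}
(i) If some set of $N/2$ channels meets every list, then $v^*\ge v_0$.

(ii) If the loads of $\sigma$ are at least $2m$ on $J$ and at most $4m$ outside $J$, then $W(\sigma)\le U(J)$.

(iii) If each list is uniformly distributed on $\mathcal N^k$, then $E\,U(J)\le v_0-2\epsilon_kM$ for every fixed $J$.
\end{lemma}
\begin{proof}
We count rewards in units of $\bar r$.

(i) Send each roamer to a listed channel in the set, and each resident to its own channel. Each roamer earns at least $\nu^2$. The $Nm/2$ residents outside the set earn $1$ each.

(ii) Residents earn at most $m$ per channel outside $J$ and $\nu m$ per channel in $J$. Roamers earn at most $4\nu m$ per channel outside $J$. A roamer on a channel of $J$ earns at most $\nu^2$, and earns nothing unless its list meets $J$.

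(iii) With $y=1-|J|/N$ we have $E\,U(J)=\bar r\nu^2M'(\theta y+1-y^k+5\nu\theta)$. The concave function $\theta y-y^k$ has its maximum $\theta/2-2^{-k}$ at $y=1/2$, and $5\nu\theta=2^{-k-1}$. Hence
\[
v_0-E\,U(J)\ge\bar r\nu^2M'2^{-k-1}=\bar r\,\frac{Nm}{4k}\ge2\epsilon_kM .
\]
\qed
\end{proof}

Identify the channels with pairs $(v,b)\in\{1,\dots,N/2\}\times\{\pm1\}$. For $s\in\{\pm1\}^{N/2}$ and a list $A=((v_l,b_l))_{l\le k}$, put $\chi_s(A)=\prod_lb_ls_{v_l}$. Let $\mathcal D_0$ be the uniform law on lists, with expectation $E_0$. Let $\mathcal D_s$ have density $1+\chi_s$ with respect to $\mathcal D_0$.

\begin{lemma}\label{lem:parity}
Every list in the support of $\mathcal D_s$ meets $\{(v,s_v):v\le N/2\}$. For uniform $s$, the average of $\mathcal D_s$ is $\mathcal D_0$, and every $f:\mathcal N^k\to[0,1]$ satisfies
\[
E_s\big(E_0[f\chi_s]\big)^2\le(2k/N)^k.
\]
\end{lemma}
\begin{proof}
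A list that misses the set has $\chi_s=(-1)^k=-1$. The second claim follows from $\chi_{-s}=-\chi_s$. For the third, the left side equals $E\big[f(A)f(A')E_s[\chi_s(A)\chi_s(A')]\big]$, where $A,A'$ are independent uniform lists. The inner expectation vanishes unless their $2k$ indices $v$ can be matched into equal pairs. There are $1\cdot3\cdots(2k-1)\le k^k$ matchings, and each consists of equal pairs with probability $(2/N)^k$. \qed
\end{proof}

We also need a standard comparison of sequential experiments, whose proof we include.

\begin{lemma}\label{lem:hell}
Let $P,Q$ be laws of a sequence of length $T$, with conditional densities $p_t,q_t$ given the past. Let $h_t=1-\int\sqrt{p_tq_t}$, which is a function of the past. For $0<\eta<1$,
\[
d_{TV}(P,Q)\le\sqrt{2\eta}+\eta^{-1}E_P\textstyle\sum_th_t .
\]
\end{lemma}
\begin{proof}
Let $Q'$ have conditional densities $q'_t=q_t$ while $h_1+\dots+h_t\le\eta$, and $q'_t=p_t$ afterwards. The numbers $a_t=\int\sqrt{p_tq'_t}$ satisfy $\prod_ta_t\ge1-\eta$ on every path. The affinity $\int\prod_t\sqrt{p_tq'_t}$ is the expectation of $\prod_ta_t$ under the law with conditional densities $\sqrt{p_tq'_t}/a_t$. It is therefore at least $1-\eta$, which gives $d_{TV}(P,Q')\le\sqrt{2\eta}$. The laws $Q$ and $Q'$ agree on $\{\sum_th_t\le\eta\}$. So every event $B$ satisfies $P(B)\le Q(B)+\sqrt{2\eta}+P(\sum_th_t>\eta)$. Apply Markov's inequality. \qed
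\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Delta=1/M+(2k/N)^k$ and $1\le T\le\epsilon_k^5/(1024N^3\Delta)$. Under (C1), every policy has
\[
R_1(T)\ge\epsilon_kMT
\]
for some choice of the lists. This remains true if the users have identities and shared randomness, and know $M$, $g$ and their own rate distributions.
\end{theorem}
\begin{proof}
Write $\epsilon=\epsilon_k$. Draw $s$ uniformly, and then draw the lists independently from $\mathcal D_s$. By Lemmas \ref{lem:gap}(i) and \ref{lem:parity}, $v^*\ge v_0$ always. It suffices to show that the expected welfare in each slot is at most $v_0-\epsilon M$. We may fix the shared randomness. Let $\omega$ consist of $s$, the lists and the private coins.

Let $Y_j(t)=r_j(t)g(K_j(\sigma(t)))$. User $i$ on channel $j$ receives $c_{ij}Y_j(t)$. By induction, its action is a function of its own list, its own coins and the past of $Y$. Extend these functions arbitrarily to all histories. They define a profile $\sigma(t)$ and loads $K_j(t)$ for any $\omega$ and any history. Let $Q_\omega$ be the true law of $Y$ given $\omega$.

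We now construct a law that does not depend on $\omega$. For a fixed history, let $\bar K_j(t)$ be the expectation of $K_j(t)$ over fresh coins and fresh lists from $\mathcal D_0$. Let $P$ be the law of the process generated by $Y_j(t)=r_j(t)g(\bar K_j(t))$. In the \emph{reference experiment}, $Y$ is drawn from $P$ independently of $\omega$, and the users respond to this $Y$.

Consider the reference experiment. Given $s$ and $Y$, the users act independently, so $K_j(t)$ has variance at most $M/4$. Its mean is $\bar K_j(t)+M'E_0[f\chi_s]$, where $f(A)$ is the probability that a roamer with list $A$ selects $j$, averaged over the roamers. The function $f$ depends on $Y$ only, and $Y$ is independent of $s$. Lemma \ref{lem:parity} gives
\begin{equation}\label{eq:load}
E\big(K_j(t)-\bar K_j(t)\big)^2\le M^2\Delta .
\end{equation}

The function $\varphi(z)=\sqrt2\sin(\pi z)1_{[0,1]}(z)$ is absolutely continuous with $\|\varphi'\|_2=\pi$. Hence $\frac12\|\varphi-\varphi(\cdot-x)\|_2^2\le5x^2$. A change of load shifts $\ln Y_j(t)$, and $\ln g$ is $1/(\nu m)$-Lipschitz. Affinities multiply over channels, so for the pair $P,Q_\omega$,
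\[
h_t\le\frac5{(\nu m)^2}\sum_j\big(K_j(t)-\bar K_j(t)\big)^2 .
\]
Since $M/(\nu m)=5N/(4\epsilon)$, inequality (\ref{eq:load}) yields $E_\omega E_P\sum_th_t\le8TN^3\Delta/\epsilon^2$. Lemma \ref{lem:hell} with $\eta=\epsilon^2/32$ now gives $E_\omega d_{TV}(P,Q_\omega)\le\epsilon/2$. The welfare in a slot is a function of $(\omega,Y)$ with values in $[0,M]$. Its true expectation thus exceeds its reference expectation by at most $\epsilon M/2$.

It remains to bound the reference expectation. Fix $t$ and let $J=\{j:\bar K_j(t)\ge3m\}$. By (\ref{eq:load}), all loads are within $m$ of $\bar K_j(t)$ except with probability at most $NM^2\Delta/m^2\le N^3\Delta/\epsilon^2\le\epsilon/2$. When they are, $W(\sigma(t))\le U(J)$ by Lemma \ref{lem:gap}(ii). The set $J$ is independent of the lists, and each list has marginal law $\mathcal D_0$. By Lemma \ref{lem:gap}(iii), the reference expectation is at most $v_0-2\epsilon M+\epsilon M/2$. \qed
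\end{proof}

\begin{corollary}\label{cor:lower}
Under (C1), a bound $R_1(T)\le CM^{1+b'}N^AT^{1-b}$ with $b>0$ can hold for all instances only if $b'\ge b$. In particular, $\alpha=1$ is not achievable at scale.
\end{corollary}
\begin{proof}
Fix an odd $k\ge5$, put $m=N^{k-1}$ and let $N\to\infty$. Then $M$ has order $N^k$, and Theorem \ref{thm:lower} allows $T$ of order $N^{k-3}$. Comparing exponents gives $b(k-3)\le b'k+A$. Let $k\to\infty$. \qed
\end{proof}

In these instances each user loses a constant per slot, on average, for order $M^{1-3/k}$ slots. For large $k$ and any even $N\ge4k^2$, the same choice of $m$ gives a horizon $N^{\Omega(k)}=N^{\Omega(\log(1/\epsilon_k))}$.

The flat parts of $g$ are not responsible for the bound. Multiplying $g(n)$ by $1-\zeta(1-1/n)$ makes it strictly decreasing. As $\zeta\to0$, the welfare and the law of $Y$ converge to those above, uniformly over policies. So the theorem also holds, with $\epsilon_k/2$ in its conclusion, for a strictly decreasing interference function.

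\section{An Algorithm for Approximately Optimal Allocation (Case 1)}\label{sec:upper}

A single user may be inaudible, but the population as a whole can be heard. We first show that the users can compute averages through the unknown interference. We then use averages to find an allocation.

Let $a=\delta^2/N$. Call a load, or a set of users, \emph{large} if its size is at least $\delta M/N$. Any $N$ sets that are not large contain at most $\delta M$ users in total. For a large load $n$, Markov's inequality gives $P(\mathrm{Bin}(M-1,a)\ge n)\le\delta$, so
\begin{equation}\label{eq:large}
G_j(a)\ge(1-\delta)g_j(n).
\end{equation}

We use the following inequality of Ehm \cite{ehm}. If $X$ is a sum of $n$ independent Bernoulli variables whose means $p_l$ have average $p\in(0,1)$, then
\begin{equation}\label{eq:ehm}
d_{TV}(X,\mathrm{Bin}(n,p))\le\frac{\sum_l(p_l-p)^2}{(n+1)p(1-p)}.
\end{equation}

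\begin{lemma}\label{lem:avg}
For $\tau,\rho\in(0,1)$ there is a routine of fixed length $\mathrm{poly}(N/\delta,1/\tau,1/\rho)$ with the following property. Suppose every user $l$ holds a number $z_l\in[-1,1]$. If user $i$ knows a channel $j$ with $u_{ij}(a)-u_{ij}(1-a)\ge\delta^2$, then it obtains $\frac1M\sum_lz_l$ to accuracy $\tau$ with probability at least $1-\rho$.
\end{lemma}
\begin{proof}
By rescaling, assume $z_l\in[0,1]$. The hypothesis forces $M\ge2$. Write $u=u_{ij}$, and let $b_i$ be the average input of the users other than $i$. Take an integer $m$ equal to a large constant times $\lceil1/\tau\rceil$, and put $s=a\delta^2/(8m)$. Let $q_n=a/2+ns/m$, and let $L\le m/s$ be the first index with $q_L\ge1-a$. The function
\[
H(b)=\sum_{n=0}^{L-1}u(q_n+sb),\qquad0\le b\le1,
\]
is nonincreasing. For $b\le1-1/m$, telescoping gives
\begin{equation}\label{eq:slope}
H(b)-H(b+1/m)=u(q_0+sb)-u(q_L+sb)\ge u(a)-u(1-a)\ge\delta^2 .
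\end{equation}

For each channel and each $n<L$, there is a block of slots in which user $l$ transmits on that channel with probability $q_n+sz_l$. These probabilities lie in $[a/2,1-a/2]$. By (\ref{eq:ehm}), the mean reward of $i$ when it transmits on $j$ is within $s^2/a$ of $u(q_n+sb_i)$. Over all $n$, these errors total at most $ms/a=\delta^2/8$. With blocks of polynomial length, user $i$ therefore obtains an estimate $\hat H$ of $H(b_i)$ with error below $\delta^2/4$.

For calibration, repeat this with all inputs equal to $b$, for $b=0,1/m,\dots,1$. This gives estimates $\hat H(b)$ with the same accuracy. Select the largest grid point with $\hat H(b)\ge\hat H-\delta^2/2$. Every grid point $b\le b_i$ passes this test. By (\ref{eq:slope}), every grid point $b\ge b_i+1/m$ fails it. So the selected point is within $1/m$ of $b_i$.

Finally, the desired average is $(b_i+\theta z_i)/(1+\theta)$ with $\theta=1/(M-1)$. This expression is $1$-Lipschitz in each of $b_i$ and $\theta$. When the inputs are independent fair bits, $E(2b_i-1)^2=\theta$. Running the above procedure on $O(m^2\ln(2/\rho))$ fresh sets of bits therefore estimates $\theta$ to within $O(1/m)$. Choose the block lengths so that all failure probabilities sum to at most $\rho$. \qed
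\end{proof}

The Price Learning Algorithm (PLA) is given in Fig.~\ref{fig:pla}. Users who are sensitive enough to interference to apply Lemma \ref{lem:avg} become \emph{listeners}. Each listener keeps a private price. For each channel the listeners try several groups and favor those whose rewards exceed their prices by the most. A listener raises its price when it is wanted on more than one channel on average, and lowers it otherwise.

A group is specified by a \emph{mode} $c=(\kappa,h)$, where $\kappa\in\delta\mathbb Z\cap[0,2]$ and $h\in(\delta^3/N^2)\mathbb Z\cap[-1,3]$. Let $\mathcal C$ be the set of modes, in a fixed order. The parameters are
\[
Q=\frac{N^2}{\delta^2},\quad\eta=\frac\delta{N^2},\quad\beta=\frac N\delta\ln|\mathcal C|,\quad B=\frac{N|\mathcal C|}\delta,\quad\tau=\frac1{4\beta B}.
\]

In place of shared randomness we use a fixed table, as in Newman's argument \cite{newman}. Let $\Omega=\{1,\dots,Q\}\times\{1,\dots,B\}$. The table is a list of points of $\Omega^N$ in which every product set $\Omega_1\times\dots\times\Omega_N$ has frequency within $\delta$ of its uniform probability. There are at most $2^{NQB}$ product sets. By Hoeffding's inequality and a union bound, such a table of length $NQB/\delta^2$ exists. It depends only on $N$ and $\delta$, and is part of the program.

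\begin{figure}[htb]
\fbox{\begin{minipage}{0.96\columnwidth}
PLA (for user $i$)
\begin{algorithmic}[1]
\STATE \emph{Phase 1.} For each $j$ and $q\in\{a,1-a\}$, transmit on $j$ with probability $q$ and form an estimate $\hat u_{ij}(q)$ of accuracy $\delta^2/2$.
\STATE Become a listener if $\hat u_{ij}(a)-\hat u_{ij}(1-a)\ge2\delta^2$ for some $j$. Set $\pi_i^1=0$.
\STATE \emph{Phase 2.}
\FOR{$\ell=1,\dots,Q$}
\STATE Draw $\xi_i^\ell$ uniformly from $[0,\delta]$.
\FOR{each channel $j$ and mode $c=(\kappa,h)$}
\STATE Let $S^\ell_{jc}$ be the set of listeners whose \emph{key} $\kappa\hat u_{ij}(a)-\pi_i^\ell+\xi_i^\ell$ is at least $h$.
\STATE If $i\in S^\ell_{jc}$, transmit on $j$, form an estimate $w^\ell_{ijc}$ of $\mu_{ij}g_j(|S^\ell_{jc}|)$ of accuracy $\tau$, and set $z_i=w^\ell_{ijc}-\pi^\ell_i$. Otherwise stay silent and set $w^\ell_{ijc}=z_i=0$.
\STATE Run Lemma \ref{lem:avg} with input $z_i$. A listener records the output $\hat V^\ell_{ijc}$.
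\ENDFOR
\STATE A listener forms, for each $j$, the distribution $\hat p^\ell_{ijc}\propto\exp(\beta\hat V^\ell_{ijc})$ on $\mathcal C$.
\STATE A listener sets $\hat x_i^\ell=\sum_{j,c}\hat p^\ell_{ijc}I(i\in S^\ell_{jc})$ and $\pi_i^{\ell+1}=\pi_i^\ell+\eta(\hat x_i^\ell-1)$, clipped to $[0,1]$.
\ENDFOR
\STATE \emph{Phase 3.} In each slot read the next table entry $((\ell_j,n_j))_{j\le N}$, cyclically.
\STATE A listener lets $c_j$ be the first mode whose cumulative weight under $\hat p^{\ell_j}_{ij\cdot}$ is at least $n_j/B$. It selects a channel maximizing $w^{\ell_j}_{ijc_j}$, or silence if all these values are $0$.
\STATE A non-listener selects a channel maximizing $\hat u_{ij}(a)$, or silence if this maximum is below $2\delta$.
\STATE Back off (stay silent) with probability $\delta$. Otherwise play the selected action.
\end{algorithmic}
\end{minipage}}
\caption{pseudocode of PLA}\label{fig:pla}
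\end{figure}

Call a user \emph{good} if all its estimates have the stated accuracy, including its averages if it is a listener. Let $F$ be the number of users who are not good. A listener whose Phase 1 estimates are accurate satisfies the hypothesis of Lemma \ref{lem:avg}. So Phases 1 and 2 can be given polynomial length while ensuring
\begin{equation}\label{eq:bad}
E\,F\le\delta^4M/(8N).
\end{equation}
We cannot expect $F=0$ in a time independent of $M$, and the analysis allows for this.

Let $\mathcal L$ be the set of listeners, and let $v_{\mathcal L}$ be their total mean reward under $\sigma^*$. Let $V^\ell_{jc}$ be the exact average of the inputs submitted for $(\ell,j,c)$, and let $p^\ell_{jc}\propto\exp(\beta V^\ell_{jc})$. For a good listener,
\begin{equation}\label{eq:weights}
\sum_c|\hat p^\ell_{ijc}-p^\ell_{jc}|\le e^{2\beta\tau}-1<1/B .
\end{equation}
Put $x_i^\ell=\sum_{j,c}p^\ell_{jc}I(i\in S^\ell_{jc})$ and $y_i^\ell=\sum_{j,c}p^\ell_{jc}w^\ell_{ijc}$. Let $\bar x_i$ and $\bar y_i$ be their averages over $\ell$.

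\begin{lemma}\label{lem:price}
$E\sum_{i\in\mathcal L}\big(\bar y_i-(\bar x_i-1)^+\big)\ge E\,v_{\mathcal L}-O(\delta M)$.
\end{lemma}
\begin{proof}
Fix a round and omit its index. Let $T_j$ be the set of listeners that $\sigma^*$ places on $j$, and let $n=|T_j|$. Suppose first that $T_j$ is large, and put $\phi_i=\mu_{ij}g_j(n)-\pi_i\in[-1,1]$. By (\ref{eq:large}), $g_j(n)=\kappa^*G_j(a)$ for some $\kappa^*\in[0,2]$. Take a grid value $\kappa$ within $\delta$ of $\kappa^*$. The key of a good listener is then within $3\delta$ of $\phi_i$, and that of any listener is within $3$ of $\phi_i$.

Let $D_j+1$ be the largest number of keys in one cell of the grid for $h$. Given the past, two keys share a cell with probability at most $\delta^2/N^2$, because of the variables $\xi_i$. Counting ordered pairs gives $E\,D_j^2\le(\delta M/N)^2$, so $E\,D_j\le\delta M/N$.

As $h$ decreases from $3$ to $-1$, the set $S_{j(\kappa,h)}$ grows from $\emptyset$ to $\mathcal L$ in steps of at most $D_j+1$. Let $S=S_{jc}$ be the largest of these sets with $|S|\le n$. Then $|S|\ge n-D_j$. Let $S'\supseteq S$ consist of the $n$ listeners with the highest keys. Their keys sum to at least those of $T_j$. Hence
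\[
\sum_{i\in S}\phi_i\ge\sum_{i\in S'}\phi_i-D_j\ge\sum_{i\in T_j}\phi_i-6\delta n-6F-D_j .
\]
Since $|S|\le n$, each good member of $S$ has $w_{ijc}-\pi_i\ge\phi_i-\delta$. Therefore
\[
M\max_cV_{jc}\ge\sum_{i\in T_j}\big(\mu_{ij}g_j(n)-\pi_i\big)-7\delta n-7F-D_j .
\]
If $T_j$ is not large, a mode with an empty group gives the same inequality with $D_j=\delta M/N$.

Exponential weights satisfy $\sum_cp_{jc}V_{jc}\ge\max_cV_{jc}-\beta^{-1}\ln|\mathcal C|$, and the last term equals $\delta/N$. Also $M\sum_{j,c}p_{jc}V_{jc}=\sum_{i\in\mathcal L}(y_i-\pi_ix_i)$. The sets $T_j$ are disjoint, and $|T_j|\le K_j(\sigma^*)$. Summing over $j$ and using (\ref{eq:bad}), we get for every round
\begin{equation}\label{eq:dual}
E\sum_{i\in\mathcal L}\big(y_i^\ell-\pi_i^\ell(x_i^\ell-1)\big)\ge E\,v_{\mathcal L}-O(\delta M).
\end{equation}

The price update is projected gradient ascent on $[0,1]$, with gradients $\hat x_i^\ell-1$ of absolute value at most $N$. On every path, its regret against any fixed price is at most $1/(2\eta)+\eta QN^2/2=\delta Q$ \cite{zinkevich}. For a good listener, (\ref{eq:weights}) gives $|\hat x_i^\ell-x_i^\ell|\le\delta$. Comparing with the prices $0$ and $1$,
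\[
\frac1Q\sum_\ell\pi_i^\ell(x_i^\ell-1)\ge(\bar x_i-1)^+-3\delta .
\]
For any other listener this holds with $N$ in place of $3\delta$. Average (\ref{eq:dual}) over $\ell$ and use (\ref{eq:bad}) again. \qed
\end{proof}

\begin{lemma}\label{lem:round}
Let $Z_1,\dots,Z_N\in[0,1]$ be independent, with $\sum_jE\,Z_j=y$ and $\sum_jP(Z_j>0)\le x$. Then $E\max_jZ_j\ge(1-1/e)\big(y-(x-1)^+\big)$.
\end{lemma}
\begin{proof}
For $z\in[0,1]$ let $f(z)=\sum_jP(Z_j>z)\le x$. Then
\[
P(\max_jZ_j>z)\ge1-e^{-f(z)}\ge(1-1/e)\min\{1,f(z)\},
\]
and $\min\{1,f(z)\}\ge f(z)-(x-1)^+$. Integrate over $z$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Under (C1), PLA with the restarts of Lemma \ref{lem:double} has $R_{1-1/e}(T)=O(MNT^{1-b})$ for an absolute constant $b>0$. Thus $1-1/e$ is achievable at scale.
\end{theorem}
\begin{proof}
Condition on Phases 1 and 2, and assume $F\le\delta^3M/(8N)$. By (\ref{eq:bad}), this fails with probability at most $\delta$. In Phase 3 the users transmit independently, each with probability at most $1-\delta\le1-a$. So a user $i$ who selects $j$ has expected reward at least
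\begin{equation}\label{eq:floor}
(1-\delta)\mu_{ij}G_j(1-a).
\end{equation}
Call channel $j$ \emph{flat} if $G_j(a)-G_j(1-a)\le3\delta$.

\emph{Non-listeners.} A good non-listener has $u_{ij}(a)-u_{ij}(1-a)\le3\delta^2$ for all $j$. If it selects $j$, then $\mu_{ij}\ge\delta$, so $j$ is flat. By (\ref{eq:floor}) it earns at least $\max_ju_{ij}(a)-O(\delta)$. This bound also holds if it selects silence, since then $\max_ju_{ij}(a)\le3\delta$. Moreover, (\ref{eq:large}) gives
\begin{equation}\label{eq:deaf}
\sum_{i\notin\mathcal L}\max_ju_{ij}(a)\ge v^*-v_{\mathcal L}-2\delta M .
\end{equation}

\emph{Agreement of the listeners.} For a point of $\Omega^N$, define $c_j$ as in Phase 3 but with the exact weights $p$. Put $S_j=S^{\ell_j}_{jc_j}$ and $Z_i=\max_jw^{\ell_j}_{ijc_j}$. Call the point \emph{ambiguous} if some $n_j/B$ is within $1/B$ of a cumulative weight of $p^{\ell_j}_{j\cdot}$. A uniform point is ambiguous with probability at most $3N|\mathcal C|/B=3\delta$. The unambiguous points form a product set, so at most a fraction $4\delta$ of the table is ambiguous. At every other entry, (\ref{eq:weights}) shows that all good listeners compute these same modes $c_j$.

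For a uniform point, the pairs $(\ell_j,c_j)$ are independent. Each is within total variation $|\mathcal C|/B=\delta/N$ of the law $p^\ell_{jc}/Q$. Each event $\{Z_i\le z\}$ is a product set. By Lemma \ref{lem:round}, the average of $Z_i$ over the table is therefore at least
\begin{equation}\label{eq:table}
(1-1/e)\big(\bar y_i-(\bar x_i-1)^+\big)-2\delta .
\end{equation}

\emph{Rewards of the listeners.} Fix an unambiguous entry and a good listener $i$ who selects $j$. Then $i\in S_j$ and $Z_i\le\mu_{ij}g_j(|S_j|)+\delta$. We claim that $i$ earns at least $Z_i-O(\delta)$ if $S_j$ is large. This condition excludes at most $\delta M$ listeners.

If $j$ is flat, the claim follows from (\ref{eq:floor}) and (\ref{eq:large}). If $j$ is not flat, every good user who selects $j$ belongs to $S_j$. When $F=0$, the load is then at most $|S_j|$. When $F\ge1$, we have $|S_j|\ge\delta M/N\ge8F/\delta^2$. The number of other members of $S_j$ who back off is binomial with mean at least $4F/\delta$. By Chebyshev's inequality, it is at least $F$ with probability at least $1-\delta$. In that event the load is again at most $|S_j|$. This proves the claim.

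\emph{Total welfare.} By these bounds, the mean welfare per slot over one pass through the table is at least
\[
(1-1/e)\sum_{i\in\mathcal L}\big(\bar y_i-(\bar x_i-1)^+\big)+\sum_{i\notin\mathcal L}\max_ju_{ij}(a)-O(\delta M).
\]
This expression is at most $M$, since $\bar y_i\le\bar x_i$. So dropping the assumption on $F$ costs at most $\delta M$ in expectation. By Lemma \ref{lem:price} and (\ref{eq:deaf}), the expected welfare per slot is at least $(1-1/e)v^*-O(\delta M)$. Phases 1 and 2 and an incomplete last pass occupy polynomially many slots, so Lemma \ref{lem:double} applies. \qed
\end{proof}

Given its table, PLA uses polynomial computation. A direct adaptation of known hardness results shows that no policy of this kind has a better constant.

\begin{proposition}\label{prop:np}
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no $\alpha>1-1/e$ is achievable at scale under (C1) or (C2) by a policy computable in time $\mathrm{poly}(M,N,T)$, even with built-in tables of that size.
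\end{proposition}
\begin{proof}
We use the following result \cite[Sect.~2.1]{kapralov}; see also \cite{khot}. There are $N$ items to be divided among $h$ agents, and $U$ elements. Each element belongs to one agent, lists some items, and is covered if its agent receives a listed item. For every $\zeta>0$ there is a constant $h$ for which it is NP-hard to distinguish whether all $U$ elements can be covered or at most $(1-1/e+\zeta)U$ can.

Let the items be channels and let $L=\lceil2N/\zeta\rceil$. Replace each element of agent $l$ by $L^{2l}$ users, with constant rate $L^{-l}$ on its listed channels and $0$ elsewhere. Let $g_j(n)=L^{-l}$, where the \emph{level} $l\ge1$ is the least integer with $n\le UL^{2l}$. The instance has polynomial size. If all elements can be covered, sending their users to covering channels shows $v^*\ge U$.

Conversely, given a profile, assign each channel whose load has level $l$ to agent $l$. Users on channels assigned to their own agent earn in total at most the number of covered elements. On a channel of level $l$, users of lower agents earn at most $UL^{l-1}L^{-l}=U/L$. Users of higher agents earn at most $UL^{2l}L^{-l-1}L^{-l}=U/L$. Thus $W\le(1+\zeta)U$ always, and $W\le(1-1/e+2\zeta)U$ in the negative case.

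Choose $\zeta$ with $1-1/e+4\zeta\le\alpha$ and simulate the policy for polynomially many slots. In the positive case a random slot has expected welfare at least $(1-1/e+3\zeta)U$. It therefore exceeds the negative-case bound with constant probability, which distinguishes the cases. \qed
\end{proof}

\section{An Algorithm for Socially Optimal Allocation (Cases 2 and 3)}\label{sec:exact}

Under (C2) or (C3) one user can be heard by all. There is no time to hear everyone, but a random sample is enough. Under (C3), call user $i$ \emph{active} if some $\mu_{ij}>0$. Under (C2), call every user active.

\begin{lemma}\label{lem:lottery}
Under (C2) or (C3), after $N$ initial slots, the following trial can be run in $2N(n+n')$ slots. Any set of users volunteer, each with an $n$-bit message. If there is exactly one volunteer, all active users accept its message. Otherwise they all declare failure with probability at least $1-2^{-n'}$.
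\end{lemma}
\begin{proof}
In a \emph{sweep}, users who wish to signal stay silent for $N$ slots, while all others transmit on channels $1,\dots,N$ in turn. Nobody signals in the first sweep. Under (C2), a transmitting user detects a signal from the load. Under (C3), the first sweep shows user $i$ the values $\mu_{ij}g_j(M)$. Since $g_j(M)>g_j(M+1)\ge0$, the user learns whether it is active. If it is, strict monotonicity lets it detect any later signal.

Each volunteer appends $n'$ random bits to its message. Each position of the resulting string takes two sweeps, one for volunteers whose bit is $0$ and one for those whose bit is $1$. The string is accepted if exactly one sweep of each pair carries a signal. Two or more volunteers pass this test only if their random bits agree. \qed
\end{proof}

Let $s=\delta/N$, $\beta=\ln(N+1)/\delta$ and $M_0=2/(\delta s^2)$. Suppose that $M\ge M_0$. Let $X$ and $X'$ be independent sums of at most $M$ independent indicators, with $E\,X'-E\,X\ge sM-1$. Since $sM-1\ge sM/2$, Chebyshev's inequality gives $P(X>X')\le2/(s^2M)\le\delta$. Hence
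\begin{equation}\label{eq:compare}
E\,g_j(1+X)\ge E\,g_j(1+X')-\delta .
\end{equation}

The \emph{type} of user $i$ is a table of estimates $\hat u_{ij}(q)$ for all $j$ and all $q\in\{s,2s,\dots,1\}$, written as multiples of $\delta/2$. Let $F$ now count the users with some error above $\delta$. Polynomially many slots suffice to ensure $E\,F\le\delta M$.

A \emph{rule} consists of a set of open channels and, for each open $j$, a target $q_j\in\{s,\dots,1\}$ and a price $\lambda_j\in\frac s{4\beta}\mathbb Z\cap[0,2]$. Under the rule, user $i$ selects an open channel $j$ with probability
\begin{equation}\label{eq:rule}
x_{ij}=\frac{\exp(\beta(\hat u_{ij}(q_j)-\lambda_j))}{1+\sum_{l\text{ open}}\exp(\beta(\hat u_{il}(q_l)-\lambda_l))},
\end{equation}
and is silent with the remaining probability. The rule's \emph{demand} for $j$ is $\frac1M\sum_ix_{ij}$, and its \emph{value} is $\frac1M\sum_{i,j}x_{ij}\hat u_{ij}(q_j)$. Both are population averages of $[0,1]$-valued functions of the type. The logarithm of the number of rules is polynomial.

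\begin{lemma}\label{lem:rule}
If $M\ge M_0$, some rule has demand at most $q_j-3s$ for every open $j$ and value at least $(v^*-F)/M-O(\delta)$.
\end{lemma}
\begin{proof}
Let $n_j=K_j(\sigma^*)$. Open the channels with $n_j\ge6sM$, and put $q_j=s\lfloor n_j/(sM)\rfloor-s$ and $c_j=q_j-4s$. Then $c_j\ge s$ and $n_j/M-6s\le c_j\le n_j/M$. Applying (\ref{eq:compare}) with $X'=n_j-1$ gives $G_j(q_j)\ge g_j(n_j)-\delta$.

Consider fractional assignments $x$ with demands at most $c_j$. Scale down $\sigma^*$ on each open channel to meet this constraint, and drop the closed channels. This removes mass at most $6sMN=6\delta M$. So some feasible assignment has value at least $(v^*-F)/M-8\delta$.

Now maximize the value plus $1/\beta$ times the average entropy of the users' action distributions. The added term lies in $[0,\delta]$. The program is concave, and universal silence satisfies the demand constraints strictly. By Lagrange duality, the maximizer has the form (\ref{eq:rule}) with multipliers $\lambda_j\ge0$. If $\lambda_j>0$, its constraint is tight, so $s\le c_j\le e^{\beta(1-\lambda_j)}$. Hence $\lambda_j\le1+\ln(1/s)/\beta\le2$. Rounding the multipliers down to the grid changes each action distribution by at most $s$ in $\ell_1$ norm. \qed
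\end{proof}

The Sampled Price Algorithm (SPA) is given in Fig.~\ref{fig:spa}. Each step has a fixed polynomial length, so inactive users can keep to the schedule and take part in the sweeps. Ties are broken in a fixed order.

\begin{figure}[htb]
\fbox{\begin{minipage}{0.96\columnwidth}
SPA (for user $i$)
\begin{algorithmic}[1]
\IF{$M\ge M_0$}
\STATE Estimate the type by transmitting on each $j$ with each probability $q\in\{s,\dots,1\}$.
\STATE In repeated trials of Lemma \ref{lem:lottery}, volunteer with probability $1/M$ and send the type. The accepted types form the sample.
\STATE Among the rules with sample demand at most $q_j-2s$ for all open $j$, choose one of largest sample value.
\ELSE
\STATE In repeated trials, if active and not yet accepted, volunteer with probability $1/M$. Number the active users in order of acceptance.
\STATE For each active user $l$, channel $j$ and load $n$ up to the number of active users, let $l$ and the next $n-1$ active users in cyclic order transmit on $j$. User $l$ estimates $\mu_{lj}g_j(n)$ to accuracy $\delta$ and broadcasts it by Lemma \ref{lem:lottery}.
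\STATE Choose a profile of the active users with largest estimated welfare.
\ENDIF
\STATE If active, follow the chosen rule or profile from now on. Otherwise stay silent.
\end{algorithmic}
\end{minipage}}
\caption{pseudocode of SPA}\label{fig:spa}
\end{figure}

\begin{theorem}\label{thm:exact}
Under (C2) or (C3), SPA with the restarts of Lemma \ref{lem:double} has $R_1(T)=O(MNT^{1-b})$ for an absolute constant $b>0$. Thus the social optimum is achievable at scale.
\end{theorem}
\begin{proof}
Choose $n'=O(\ln(N/\delta))$ so that, with probability at least $1-\delta$, no trial with several volunteers is accepted.

Suppose that $M\ge M_0$, and condition on the types. A trial has exactly one volunteer with probability at least $1/e$. The volunteers in such trials are independent and uniformly distributed. By Hoeffding's inequality and a union bound over rules, polynomially many trials estimate all demands and values to within $s$, with probability at least $1-\delta$. The rule of Lemma \ref{lem:rule} then passes the demand test. So the chosen rule has value at least $(v^*-F)/M-O(\delta)$, and its true demands are at most $q_j-s$.

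The number $X$ of other users on an open channel $j$ thus has mean at most $(q_j-s)M$. Apply (\ref{eq:compare}) with $X'\sim\mathrm{Bin}(M-1,q_j)$. A user $i$ who selects $j$ earns at least $u_{ij}(q_j)-\delta$ in expectation. Inactive users have $u_{ij}=0$, so their silence loses nothing. Since $E\,F\le\delta M$, the expected welfare per slot is at least $v^*-O(\delta M)$.

Suppose now that $M<M_0$, so $M$ itself is polynomial. An unnumbered active user is the only volunteer in a trial with probability at least $1/(eM)$. Hence $O(M\ln(M/\delta))$ trials number all active users with probability at least $1-\delta$. Polynomially many further slots make all of the at most $M^2N$ estimates accurate with probability at least $1-\delta$. By monotonicity, some optimal profile leaves the inactive users silent. The chosen profile then has welfare at least $v^*-2\delta M$.

In both cases learning takes polynomially many slots, and each later slot has expected regret $O(\delta M)$. Apply Lemma \ref{lem:double}. \qed
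\end{proof}

SPA searches over exponentially many rules or profiles, as Proposition \ref{prop:np} would lead one to expect. Theorem \ref{thm:lower} also allows unlimited computation. The separation between Corollary \ref{cor:lower} and Theorem \ref{thm:exact} is therefore due entirely to what the users can observe.

\section{Conclusion}\label{sec:conc}

With private rates and arbitrary nonincreasing interference, the social optimum is achievable at scale in (C2) and (C3) but not in (C1). In (C1) the fraction $1-1/e$ is achievable, and it is the largest possible with polynomial computation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Three questions remain. We have not determined whether unlimited computation allows a fixed fraction strictly between $1-1/e$ and $1$ in (C1). Our lower bound uses fading common to the users of a channel, and does not cover independent fading. Finally, the polynomials in our algorithms have high degree, and the best exponents $b$ are unknown.

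\end{document}
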